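# A non-crossing rule for the best rank-$(R_1,R_2,R_3)$ approximation in multilinear algebra

Claude

*Autonomous unpublished manuscript*

The best low-rank approximation of a real matrix fails to be unique on a set of codimension 2, where the solutions form a continuum. In this paper we derive the counterpart of this rule for real third-order tensors. Let $I\ge2$ be the smallest of the three dimensions. (1) The tensors with infinitely many best rank-1 approximations form a set of codimension exactly $2I$. Those with at least $p$ best rank-1 approximations form a set of codimension at least $\min(p-1,2I)$, with equality if $I\ge21$. (2) For ranks $R_1,R_2,R_3\le R$ and $I$ sufficiently large in terms of $R$, the tensors with infinitely many best rank-$(R_1,R_2,R_3)$ approximations form a set of codimension at least $2I-6R$. For a class of ranks that includes $(R,R,R)$, this is sharp up to an additive constant depending only on $R$.

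**KEYWORDS:** multilinear algebra; higher-order tensors; rank reduction; perturbation analysis; non-crossing rule

## 1. INTRODUCTION

### 1.1. Basic definitions and notation

Least squares reduction of the multilinear rank is a standard way of compressing three-way data [1,2]. When the data depend on parameters, one has to know in which ways the optimal reduction can become ambiguous. We first fix some notation.

Vectors are written as italic capitals, matrices as bold-face capitals and tensors as script letters. All quantities are real. Tensors belong to $\mathbb R^{I_1\times I_2\times I_3}$, with the Frobenius scalar product and norm. The outer product is denoted by $\circ$ and the $n$-mode product by $\times_n$. The columns of $\mathbf A_{(n)}$ are the $n$-mode vectors of $\mathcal A$. The rank of this matrix is the $n$-rank of $\mathcal A$, and the three $n$-ranks form the multilinear rank.

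We use standard facts on semialgebraic sets [3]. Such a set is a finite union of analytic manifolds, which can be chosen so that a given semialgebraic map is smooth on each of them. A semialgebraic family of non-empty sets has a semialgebraic selection. Dimensions can be counted fibre by fibre.

### 1.2. Problem definition

Let $\mathbb M$ be the set of tensors of which the $n$-ranks are at most $R_1,R_2,R_3$, and put
$$I=\min(I_1,I_2,I_3),\qquad R=\max(R_1,R_2,R_3).$$
The set of minimizers of $\|\mathcal A-\mathcal X\|$ over $\mathcal X\in\mathbb M$ is denoted by $S(\mathcal A)$.

De Lathauwer [4] carried out a first-order perturbation analysis of this problem; see also Reference [5]. He observed that ties can take two forms. The optimum may jump between isolated solutions, which has no matrix counterpart. There may also be a continuum of solutions, as for a multiple singular value. Examples of the second kind are given in References [4,6].

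Examples do not tell us which ties will actually be met. We therefore ask for the codimension of the semialgebraic sets
$$\Sigma_p=\{\mathcal A:\ S(\mathcal A)\text{ has at least }p\text{ elements}\},\qquad p=2,3,\dots,\infty .$$
This is the number of parameters that must be tuned to produce the tie. Indeed, if a smooth family $\mathcal A(x)$ has fewer parameters, then $\mathcal A(x)+\mathcal B$ avoids $\Sigma_p$ for almost every $\mathcal B$. With that many parameters there are transversal intersections, which survive small changes of the family.

For matrices the answer is the non-crossing rule of von Neumann and Wigner [7]. For tensors, Friedland and Ottaviani [8] proved that the best rank-$(R_1,R_2,R_3)$ approximation is almost always unique, i.e. $\operatorname{codim}\Sigma_2\ge1$; see also Reference [9]. We know of no earlier bound on $\operatorname{codim}\Sigma_\infty$ that grows with the size of the tensor. Our results are the following.

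**Theorem 1.** *Let $R_1=R_2=R_3=1$ and $I\ge2$. Then*
$$\operatorname{codim}\Sigma_\infty=2I,\qquad \operatorname{codim}\Sigma_p\ge\min(p-1,2I).$$
*If $I\ge21$, the inequality is an equality for every $p$.*

**Theorem 2.** *For every $R$ there is an $I_0(R)$ such that, whenever $I\ge I_0(R)$,*
$$\operatorname{codim}\Sigma_\infty\ge 2I-6R .$$
*If $I>R$ and $(R_1-1,R_2-1,R_3-1)$ is the multilinear rank of some tensor, for instance if $R_1=R_2=R_3$, then*
$$\operatorname{codim}\Sigma_\infty\le 2I+(R+1)^3 .$$

An analogous question in algebraic geometry concerns the hypersurfaces that are singular along a curve [10,11]. As in Reference [11], we sort curves by the size of their span. Other borrowed ideas are credited where they are used.

Section 2 recalls the matrix case. Section 3 relates the codimension to a few integers attached to the solution set. Theorems 1 and 2 are proved in Sections 4 and 5, with the longest step deferred to the Appendix. Section 6 concludes the paper.

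## 2. THE MATRIX CASE REVISITED

Let $R$ be smaller than both dimensions of a matrix. Its best rank-$R$ approximation is non-unique exactly when $\sigma_R=\sigma_{R+1}>0$. One then has to choose a proper subspace of a singular subspace, so two solutions imply infinitely many.

A $(2\times2)$-matrix has a double singular value when it is a multiple of an orthogonal matrix, which amounts to two conditions. Larger matrices need no further conditions, because the singular subspaces can move. Hence $\Sigma_2=\Sigma_\infty$ has codimension 2, whatever the size and the rank.

For tensors the subspaces can move as well. We will see that this freedom no longer pays for all the stationarity conditions along a continuum.

## 3. THE TENSOR CASE: SOME PRELIMINARY RESULTS

Let $\mathcal X\in S(\mathcal A)$. Since $\mathcal X\times_n(\mathbf I+\tau\mathbf L)\in\mathbb M$ for all $\tau$ and $\mathbf L$, we have
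$$(\mathbf A_{(n)}-\mathbf X_{(n)})\,\mathbf X_{(n)}^{\mathrm T}=\mathbf 0,\qquad n=1,2,3.\tag{1}$$

With a non-empty subset $C\subset S(\mathcal A)$ we associate:

- the dimension $m$ of its affine hull;
- the sum $\mathbb U_n$ of the column spaces of the matrices $\mathbf X_{(n)}$, $\mathcal X\in C$, and its dimension $a_n$;
- the sum $\mathbb V_n$ of their row spaces, and its dimension $h_n$.

By (1), $\mathbf A_{(n)}$ maps $\mathbb V_n$ onto $\mathbb U_n$. The *excess* $e_n=h_n-a_n$ is therefore non-negative. We call $\mathbb U_1\otimes\mathbb U_2\otimes\mathbb U_3$ the *box* of $C$.

The first lemma is a semialgebraic form of a classical fact about convex functions [12].

**Lemma 1.** *The tensors for which the affine hull of $S(\mathcal A)$ has dimension at least $m$ form a set of codimension at least $m$.*

**Proof.** Split this set into manifolds on which $f(\mathcal A)=\operatorname{dist}(\mathcal A,\mathbb M)^2$ is smooth. For $\mathcal X\in S(\mathcal A)$ the function $\|\cdot-\mathcal X\|^2-f$ is non-negative and vanishes at $\mathcal A$. The derivative of $f$ along a tangent vector $\mathcal B$ is thus $2\langle\mathcal A-\mathcal X,\mathcal B\rangle$, whichever $\mathcal X$ is taken. Hence all differences of elements of $S(\mathcal A)$ are normal to the manifold. ■

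**Lemma 2.** *The tensors for which $S(\mathcal A)$ has a subset $C$ with given values of $m,a_n,e_n$ lie in a semialgebraic set of codimension at least*
$$m+\sum_{n=1}^3(I_n-a_n)\,e_n.\tag{2}$$

**Proof.** The box of $C$ depends on $\sum a_n(I_n-a_n)$ parameters. Fix it, and let $\mathcal A'$ be the orthogonal projection of $\mathcal A$ on it. Enlarge $C$ to the intersection of $S(\mathcal A)$ with the box. This leaves $a_n$ unchanged and does not decrease $m$ or $h_n$.

Now $C$ is the set of all best approximations of $\mathcal A'$ within the box. Thus $\mathcal A'$ determines the spaces $\mathbb V_n$. By Lemma 1, applied to $(a_1\times a_2\times a_3)$-tensors, $\mathcal A'$ is confined to a subset of codimension at least $m$ of the box.

By (1), $\mathcal A$ is orthogonal to the three spaces $\mathbb U_n^\perp\otimes\mathbb V_n$, in which the first factor occupies mode $n$. These spaces are orthogonal to each other and to the box. They impose $\sum(I_n-a_n)h_n$ further conditions. Subtracting the number of parameters of the box gives (2). ■

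There is a converse for solution sets that are stable enough.

**Lemma 3.** *Consider a $q$-dimensional semialgebraic family of tensors $\mathcal A_0$ in a fixed box. Suppose that each $C=S(\mathcal A_0)$ has this box, has excesses $e_n$, and consists of at least $p$ tensors, all of multilinear rank exactly $(R_1,R_2,R_3)$. Suppose also that for each $\mathcal A_0$ there is a $c>0$ with*
$$\|\mathcal A_0-\mathcal X\|^2\ge \operatorname{dist}(\mathcal A_0,\mathbb M)^2+c\operatorname{dist}(\mathcal X,C)^2\qquad(\mathcal X\in\mathbb M).\tag{3}$$
*Then $\operatorname{codim}\Sigma_p\le a_1a_2a_3-q+\sum(I_n-a_n)e_n$.*

**Proof.** The tensors of a given multilinear rank form a manifold [13]. Its tangent vectors at $\mathcal X$ are
$$\mathcal D=\mathcal C+\sum_{n=1}^3\mathcal X\times_n\mathbf L_n,\tag{4}$$
with $\mathcal C$ in the box of $\{\mathcal X\}$ and $\mathbf L_n$ arbitrary. Near $C$ the set $\mathbb M$ coincides with this manifold.

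Let $\mathcal R$ be orthogonal to the box of $C$ and to the spaces $\mathbb U_n^\perp\otimes\mathbb V_n$. Then $\mathcal R$ is orthogonal to $C$ and to all tangent spaces along $C$. Consequently $|\langle\mathcal R,\mathcal X\rangle|\le c'\|\mathcal R\|\operatorname{dist}(\mathcal X,C)^2$ on $\mathbb M$, for some $c'$. By (3), $S(\mathcal A_0+\mathcal R)=C$ for small $\mathcal R$.

These tensors $\mathcal A_0+\mathcal R$ fill a set of codimension $a_1a_2a_3-q+\sum(I_n-a_n)h_n$. By orthogonal invariance the same holds for every box of the same dimensions. A tensor determines the box of its solution set, so moving the box adds $\sum a_n(I_n-a_n)$ dimensions. ■

**Example 1.** Assume $I_3=I>R$. Let $\mathcal S$ have multilinear rank $(R_1-1,R_2-1,R_3-1)$, and scale it so that the non-zero singular values of $\mathbf S_{(1)}$ exceed 2. Let $\mathcal A_0$ be the direct sum of $\mathcal S$ and the $(2\times2\times1)$-tensor $\sigma\mathbf Q$, padded with zeros. Here $1<\sigma<2$ and $\mathbf Q$ is a rotation, so $q=2$.

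The best rank-$R_1$ approximations of the 1-mode matricization of $\mathcal A_0$ correspond to the tensors
$$\mathcal S\oplus\sigma\,\mathbf QVV^{\mathrm T},\qquad V\in\mathbb R^2,\ \|V\|=1.$$
They have multilinear rank $(R_1,R_2,R_3)$. Hence they form $S(\mathcal A_0)$.

To check (3), let $\mathbf P$ be a rank-$R_1$ orthogonal projector with $\mathcal X\times_1\mathbf P=\mathcal X$. Then
$$\|\mathcal A_0-\mathcal X\|^2=\|\mathcal A_0\times_1(\mathbf I-\mathbf P)\|^2+\|\mathcal A_0\times_1\mathbf P-\mathcal X\|^2 .$$
The first term is minimal on a circle of projectors. Its second derivatives across this circle are proportional to non-zero differences of squared singular values. It therefore grows quadratically away from the circle, and (3) follows.

We have $(a_n)=(R_1+1,R_2+1,R_3)$ and $(e_n)=(0,0,2)$, since the matrices $VV^{\mathrm T}$ span three dimensions. Lemma 3 gives
$$\operatorname{codim}\Sigma_\infty\le (R_1+1)(R_2+1)R_3-2+2(I-R_3).\tag{5}$$
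This proves the upper bound in Theorem 2. For rank 1 the right-hand side equals $2I$. □

## 4. BEST RANK-1 APPROXIMATION

### 4.1. Derivation

We need a known linear version of Kneser's addition theorem [14,15], of which we include the short proof. Vectors in $\mathbb R^p$ are multiplied entry by entry, and a *unit* is a vector without zero entries. For subspaces $\mathbb F$ and $\mathbb G$, the span of all products is denoted by $\mathbb F\mathbb G$.

**Lemma 4.** *Let $\mathbb F$ and $\mathbb G$ each contain a unit. If only constant vectors $Z$ satisfy $Z\mathbb F\mathbb G\subset\mathbb F\mathbb G$, then $\dim\mathbb F\mathbb G\ge\dim\mathbb F+\dim\mathbb G-1$.*

**Proof.** Take a unit $F\in\mathbb F$ and start from $(\mathbb F',\mathbb G')=(F^{-1}\mathbb F,F\mathbb G)$. As long as some unit $G\in\mathbb G'$ satisfies $G\mathbb F'\not\subset\mathbb G'$, replace the pair by
$$(\mathbb F'\cap G^{-1}\mathbb G',\ \mathbb G'+G\mathbb F').$$
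This lowers $\dim\mathbb F'$ and preserves the sum of the dimensions. It keeps the constants in $\mathbb F'$ and does not enlarge the product.

Units span $\mathbb G'$, so the process ends with a space $\mathbb G_F$ that is invariant under the algebra $\mathbb H_F$ generated by the final $\mathbb F'$. We have
$$F\mathbb G\subset\mathbb G_F\subset\mathbb F\mathbb G,\qquad \dim\mathbb G_F+\dim\mathbb H_F\ge\dim\mathbb F+\dim\mathbb G .$$
The algebra $\mathbb R^p$ has finitely many subalgebras. One of them thus occurs as $\mathbb H_F$ for a set of units $F$ that spans $\mathbb F$. It leaves the sum of the corresponding $\mathbb G_F$ invariant. This sum is $\mathbb F\mathbb G$, so the subalgebra has dimension 1. ■

**Proof of Theorem 1.** *Lower bounds.* We show that the tensors with linearly dependent $S(\mathcal A)$ form a set of codimension at least $2I$. Together with Lemma 1 and (5), this gives both displayed statements.

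Let $\mathcal A\ne0$. The solutions have the form $\lambda\,U\circ V\circ W$, with unit-norm factors and a common $\lambda>0$. They lie in the hyperplane $\langle\mathcal A,\mathcal X\rangle=\lambda^2$. Let
$$C=\{\lambda\,U_j\circ V_j\circ W_j:\ 1\le j\le p\}$$
be a minimal dependent subset. Then $m=p-2$.

Let $\mathbb F_1\subset\mathbb R^p$ consist of the vectors $(Y^{\mathrm T}U_j)_j$, $Y\in\mathbb R^{I_1}$, and define $\mathbb F_2,\mathbb F_3$ likewise. Then $\dim\mathbb F_1=a_1$ and $\dim\mathbb F_2\mathbb F_3=h_1$, and similarly for the other modes. The space $\mathbb F_1\mathbb F_2\mathbb F_3$ is the orthogonal complement of the coefficient vector of the dependence, which is a unit. Only constants leave it invariant, and hence the same is true of the products of two factors. Lemma 4 gives
$$h_3\ge a_1+a_2-1,\qquad m\ge a_3+h_3-2,\tag{6}$$
and the same with the modes permuted.

Number the modes so that $a_1\ge a_2\ge a_3$. We have $a_2\ge2$, since otherwise $a_1\le h_1=1$ and $C$ would be a single point. If $e_3\ge2$, then $m\ge2a_3$ by (6), and (2) is at least $2I_3\ge2I$.

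If $e_3\le1$, then (6) forces $a_1=a_2=a_3=2$, all $e_n\ge1$ and $m\ge3$. For $m\ge4$, expression (2) is again at least $2I$. There remains $m=3$, in which case $p=5$ and all $h_n=3$.

Suppose that two of the five solutions share a factor up to sign, say $W$. Then the largest singular value of $\mathcal A\times_3W^{\mathrm T}$ is multiple. This yields a minimal dependent set with $a_3=1$, a case already covered.

Suppose that no factor is shared. Since $h_3=3$, a non-zero bilinear form on $\mathbb U_1\times\mathbb U_2$ vanishes at the five pairs $(U_j,V_j)$. It cannot have rank 1. Hence $V_j$ is proportional to $\mathbf LU_j$ for an isomorphism $\mathbf L:\mathbb U_1\to\mathbb U_2$. Similarly, $W_j$ is proportional to $\mathbf L'U_j$. The binary sextic
$$\lambda^2\|U\|^2\|\mathbf LU\|^2\|\mathbf L'U\|^2-\langle\mathcal A,\,U\circ\mathbf LU\circ\mathbf L'U\rangle^2$$
is non-negative and has five double roots, so it vanishes identically. However, it is positive at a real root of the cubic in the second term. This case is therefore impossible, and Lemma 2 completes the proof of the lower bounds.

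*Equality for $I\ge21$.* For $p>2I$ equality follows from (5), so let $p\le2I$. Choose $N\ge7$ with $\binom N2\le I<\binom{N+1}2$. We use a tensor of the type that encodes clique problems [16]:
$$\langle\mathcal A_0,U\circ V\circ W\rangle=\sum_{i<j\le N}w_{ij}(u_iv_j+u_jv_i).$$
For unit-norm $U,V\in\mathbb R^N$, the maximum of the square over unit-norm $W$ is
$$1+(U^{\mathrm T}V)^2-2\sum_iu_i^2v_i^2\ \le\ 1+(1-2/N)(U^{\mathrm T}V)^2 .$$
The maximizers are given by $V=\pm U$ and $u_i=\pm N^{-1/2}$, so $S(\mathcal A_0)$ is finite. As functions of the signs, the entries of the solutions include multiples of all square-free monomials of degrees 0, 2 and 4. Hence $S(\mathcal A_0)$ spans at least $1+\binom N2+\binom N4\ge2I$ dimensions.

We can thus choose a subspace $\Lambda$ of dimension $p-1$ such that the orthogonal projection of $S(\mathcal A_0)$ on $\Lambda$ has a convex hull with non-empty interior. Take an interior point $\mathcal Y$ that is not in the convex hull of any $p-1$ projected points.

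The convex function $g(\mathcal A)=\max_{\mathcal X\in\mathbb M}(2\langle\mathcal A,\mathcal X\rangle-\|\mathcal X\|^2)$ has subdifferential $2\operatorname{conv}S(\mathcal A)$. Consider $g(\mathcal A+\mathcal B)-2\langle\mathcal Y,\mathcal B\rangle$ as a function of $\mathcal B\in\Lambda$. For $\mathcal A=\mathcal A_0$ it has a strict minimum at $0$. For $\mathcal A$ near $\mathcal A_0$ it therefore has a minimizer $\mathcal B$ near $0$, and $\mathcal Y$ lies in the projection of $\operatorname{conv}S(\mathcal A+\mathcal B)$.

All points of $S(\mathcal A+\mathcal B)$ are close to $S(\mathcal A_0)$, so there must be at least $p$ of them. Thus $\Sigma_p+\Lambda$ contains a neighbourhood of $\mathcal A_0$, and $\operatorname{codim}\Sigma_p\le p-1$. ■

### 4.2. Interpretation

In a generic family with $k<2I$ parameters, at most $k+1$ best rank-1 approximations coexist. This has the form of the Gibbs phase rule. At $k=2I$ a continuum can appear, and Example 1 shows that a matrix tie in a single slice is a cheapest way to obtain one. Setting $I=1$ in the formula $2I$ returns the matrix value 2.

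## 5. BEST RANK-$(R_1,R_2,R_3)$ APPROXIMATION

### 5.1. Derivation

An infinite semialgebraic set contains a non-constant analytic arc. Lemma 4 no longer applies to the points of such an arc, and we compare orders of vanishing instead.

**Lemma 5.** *Let $C\subset S(\mathcal A)$ be a non-constant analytic arc, and let $e=e_1+e_2+e_3$. Then*
$$e\ge2,\qquad a_n\le(e+1)R\quad(n=1,2,3).$$

**Proof.** By analyticity, shortening the arc does not change $\mathbb U_n$ or $\mathbb V_n$. We may thus write
$$\mathcal X(t)=\mathcal T(t)\times_1\mathbf U_1(t)\times_2\mathbf U_2(t)\times_3\mathbf U_3(t),$$
with analytic, column-wise orthonormal $\mathbf U_n(t)$, and with every $\mathbf T_{(n)}(t)$ of full row rank. Consider the spaces of vector-valued functions
$$\mathbb F_n=\{\mathbf U_n^{\mathrm T}Y\},\qquad \mathbb G_n=\{(\mathbf T_{(n)}\mathbf T_{(n)}^{\mathrm T})^{-1}\mathbf U_n^{\mathrm T}\mathbf X_{(n)}Z\},$$
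in which $Y$ and $Z$ are constant vectors. Their dimensions are $a_n$ and $h_n$. Taking $Z=\mathbf A_{(n)}^{\mathrm T}Y$ and using (1), we see that $\mathbb F_n\subset\mathbb G_n$.

For such a space $\mathbb F$, let $\mathbb F^d$ consist of the vectors $F$ for which $\mathbb F$ contains a function $t^dF+O(t^{d+1})$. Then $\sum_d\dim\mathbb F^d=\dim\mathbb F$.

We place the origin $t=0$ at a generic point, so that the dimension of the subspace vanishing to any given order at $\tau$ is constant for $\tau$ near 0. Then
$$\mathbb F^{d+1}\subset\mathbb F^d .\tag{7}$$
Indeed, a function $t^{d+1}F+O(t^{d+2})$ extends to an analytic family of elements of $\mathbb F$ that vanish to order $d+1$ at $\tau$. The derivative of this family at $\tau=0$ belongs to $\mathbb F$ and equals $-(d+1)t^dF+O(t^{d+1})$.

The spaces $\mathbb F_n^d\subset\mathbb G_n^d$ differ for at most $e_n$ values of $d$. For $d=0$ both are the full space. By (7), applied to $\mathbb G_n$, every vector of $\mathbb G_n^d$ thus belongs to $\mathbb F_n^{d'}$ for some $d'\ge d-e_n$.

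Now view $\mathcal T=\mathcal T(0)$ as a trilinear form. Choose $F_n\in\mathbb F_n^{d_n}$ with $\mathcal T(F_1,F_2,F_3)\neq0$, such that $d=d_1+d_2+d_3$ is maximal. Let $Y_2,Y_3$ be constant vectors that produce $F_2,F_3$. The choice $Z=Y_2\otimes Y_3$ shows that
$$F_1'=(\mathbf T_{(1)}\mathbf T_{(1)}^{\mathrm T})^{-1}\mathbf T_{(1)}(F_2\otimes F_3)\in\mathbb G_1^{d_2+d_3}.$$
Moreover $\mathcal T(F_1',F_2,F_3)>0$, because $\mathbf T_{(1)}\mathbf T_{(1)}^{\mathrm T}$ is positive definite and $\mathbf T_{(1)}(F_2\otimes F_3)\ne0$. The maximality of $d$ gives the first of the following inequalities, and the others follow by symmetry:
$$e_1\ge d_2+d_3-d_1,\qquad e_2\ge d_1+d_3-d_2,\qquad e_3\ge d_1+d_2-d_3.\tag{8}$$
Adding them yields $e\ge d$.

Since $\mathbf T_{(n)}$ has full row rank, maximality also implies $\mathbb F_n^{d+1}=0$. Hence $a_n\le(d+1)R\le(e+1)R$.

If $d=0$, the three column spaces are constant. Then $\mathcal X(t)$ is the projection of $\mathcal A$ on a fixed box, so the arc is constant. We may therefore assume that $d_1\ge1$, say. By (8), $e_2+e_3\ge2d_1\ge2$. ■

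Lemma 2 is of little use for an arc that fills the whole space in some mode. Such arcs are handled by the next lemma, which is proved in the Appendix.

**Lemma 6.** *Let $I$ be sufficiently large in terms of $R$. The tensors for which $S(\mathcal A)$ contains an analytic arc with $m<2I$ and $\max_n a_n>I/2$ lie in a semialgebraic set of codimension greater than $2I$.*

**Proof of Theorem 2.** The upper bound is (5). For the lower bound, take a non-constant analytic arc in $S(\mathcal A)$ and put $a=\max_na_n$. If $a>I/2$, then Lemma 1 (for $m\ge2I$) or Lemma 6 (for $m<2I$) places $\mathcal A$ in a set of codimension at least $2I$.

Let $a\le I/2$. Expression (2) is at least $e(I-a)$. By Lemma 5 we have $e\ge2$ and
$$e(I-a)\ge\begin{cases}2(I-3R)&\text{if }e=2,\\ 3(I-4R)&\text{if }e=3,\\ 2I&\text{if }e\ge4.\end{cases}$$
For $I\ge6R$ each of these is at least $2I-6R$. There are finitely many possible values of $m,a_n,e_n$, so Lemma 2 completes the proof. ■

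### 5.2. Interpretation

For fixed ranks, a continuum of solutions becomes more exceptional as the smallest dimension grows. In a generic family of sufficiently large tensors with fewer than $2I-6R$ parameters, every tie is between isolated solutions.

The phase rule of Section 4.2, on the other hand, does not extend to all ranks.

**Example 2.** Consider the rank-$(R,R,R)$ approximation of a diagonal tensor $\mathcal A_0$ with $2R\le I$ entries equal to 1 and all others zero. The 1-mode matricization shows that the squared error is at least $R$. Equality requires $\mathcal X=\mathcal A_0\times_1\mathbf P$, with $\mathbf P$ a rank-$R$ orthogonal projector within the first $2R$ coordinates. The 2-rank of this tensor is the number of non-zero columns of $\mathbf P$. Hence the solutions are the $\binom{2R}{R}$ ways of retaining $R$ entries.

The residual of a solution $\mathcal X$ is orthogonal to it in all three modes. Its scalar product with a nearby $\mathcal X'\in\mathbb M$ is therefore $O(\|\mathcal X'-\mathcal X\|^3)$, which gives (3). All excesses vanish, so by Lemma 3 this many solutions occur in codimension at most $8R^3$, independently of $I$. For $R=8$ we obtain 12 870 solutions in codimension at most 4096. □

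## 6. CONCLUSION

A continuum of best approximations requires two parameters for a real matrix. For a real third-order tensor it requires exactly $2I$ parameters in rank 1, and $2I+O(1)$ parameters in any fixed rank $(R,R,R)$. For large $I$ the lower bound $2I-6R$ holds for every multilinear rank. We have not determined the additive constant for $R>1$, nor made the threshold $I_0(R)$ explicit. Supersymmetric, complex and higher-order tensors have not been treated.

## APPENDIX

In this appendix we prove Lemma 6. We select linearly dependent solutions and show that, if the codimension were small, some of them could be moved almost freely while the others stay essentially in place. This is incompatible with their dependence. Differentiating a span of tangent spaces is a classical device in the study of secant varieties [17]. The use of perturbations that only some of the points can see was suggested by the decoupling argument of Reference [18].

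Number the modes so that $a_3>I/2$ and $I_1\le I_2$. Constants in $O(\cdot)$ depend only on $R$, and $I$ is large. Put $s=\lceil I^{2/3}\rceil$.

### A.1. A finite configuration

Let the linear span of the arc have dimension $p-1$. Then $I/(2R)<p-1\le2I$. Generic points $\mathcal X_1,\dots,\mathcal X_p$ of the arc satisfy a relation
$$\sum_{j=1}^pc_j\mathcal X_j=0,\qquad\text{all }c_j\ne0.\tag{9}$$

Let $\delta(j)$ be the increase in dimension when the 3-mode column space of a generic point is added to those of $j$ other generic points. The function $\delta$ is non-increasing and at most $R$. It is positive for $j\le I/(2R)$, since $\delta(j)=0$ implies $a_3\le jR$. Hence two consecutive terms of
$$\delta(s-1),\ \delta(2s-1),\ \dots,\ \delta((R+1)s-1)$$
are equal and positive, say $\delta(s_0-1)=\delta(s_0+s-1)$ with $s\le s_0\le Rs$.

Partition the indices into a set $J_0$ of size $s_0$ and sets $J_1,\dots,J_\ell$ of size at most $s$, with $1\le\ell=O(I^{1/3})$. For $j\in J_0$, the 3-mode column space of $\mathcal X_j$ meets the sum of those of the other points of $J_0$ in a proper subspace. By the choice of $s_0$, this subspace does not grow when the points of one set $J_i$ are added.

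Take a non-zero functional on that column space which vanishes on this subspace, and extend it for each $i\ge1$. We obtain vectors $G_{ij}$ such that
$$\mathcal X_j\times_3G_{ij}^{\mathrm T}=\mathbf N_j\ne\mathbf 0,\qquad \mathcal X_{j'}\times_3G_{ij}^{\mathrm T}=\mathbf 0\quad(j'\in J_0\cup J_i,\ j'\ne j),\tag{10}$$
where the matrix $\mathbf N_j$ does not depend on $i$.

There are finitely many choices for the numbering of the modes, for $p$, for the partition and for the multilinear ranks of the points. Fix one. The tensors $\mathcal A$ that have solutions satisfying (9) and (10) form a semialgebraic set. We assume that its codimension is at most $2I$ and derive a contradiction.

### A.2. First-order equations

Let $\mathbb T_j$ be the tangent space (4) at $\mathcal X_j$, and let $\Pi_j$ be the orthogonal projector on it. Our set contains a manifold of codimension at most $2I$ on which $\mathcal X_j$ and $c_j$ are smooth functions of $\mathcal A$ and $\dim\sum_j\mathbb T_j$ is constant. Fix a point $\mathcal A$ of this manifold, with tangent space $\mathbb T$. Let $D_j\mathcal B\in\mathbb T_j$ be the derivative of $\mathcal X_j$ in the direction $\mathcal B\in\mathbb T$.

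For $\mathcal R\perp\mathbb T_j$, let $W_j(\mathcal R)$ be the shape operator of the fixed-rank manifold at $\mathcal X_j$. It is the symmetric operator on $\mathbb T_j$ with $\langle W_j(\mathcal R)\dot{\mathcal X},\dot{\mathcal X}\rangle=\langle\mathcal R,\ddot{\mathcal X}\rangle$ for curves through $\mathcal X_j$. A normal field along such a curve satisfies $\Pi_j\dot{\mathcal R}=-W_j(\mathcal R)\dot{\mathcal X}$.

Applying this to the normal field $\mathcal A-\mathcal X_j$ gives the first-order perturbation equation (compare References [4,5])
$$H_jD_j\mathcal B=\Pi_j\mathcal B,\qquad H_j=\mathrm{id}-W_j(\mathcal A-\mathcal X_j).\tag{11}$$
The operator $H_j$ is positive semidefinite, because $\mathcal X_j$ is a minimizer. By (11), the space $\mathbb K=\sum_j\ker H_j$ is orthogonal to $\mathbb T$. It is therefore spanned by at most $2I$ tangent vectors (4), each with $n$-ranks at most $2R$.

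Call $\mathcal R$ *admissible* if it is orthogonal to all $\mathbb T_j$ and to all tensors $\mathcal K\times_n\mathbf L$ with $\mathcal K\in\mathbb K$. An admissible $\mathcal R$ has two properties.

**(a)** *For every $\mathcal B\in\mathbb T$ there is a tensor $\mathcal B'$ with $\Pi_j\mathcal B'=W_j(\mathcal R)D_j\mathcal B$ for all $j$.* Indeed, since $\dim\sum_j\mathbb T_j$ is constant, $\mathcal R$ extends to a smooth field that is normal at all $p$ points. Take $\mathcal B'=-\dot{\mathcal R}$, where the derivative is in the direction $\mathcal B$.

**(b)** *The operator $W_j(\mathcal R)$ maps $\ker H_j$ into a space of dimension at most $R^3$ that does not depend on $\mathcal R$.* Indeed, differentiating $\langle\mathcal R,\mathcal X\times_n\mathbf L\rangle=0$ for a normal field, in a direction $\mathcal K\in\ker H_j$, gives
$$\langle W_j(\mathcal R)\mathcal K,\ \mathcal X_j\times_n\mathbf L\rangle=\langle\mathcal R,\ \mathcal K\times_n\mathbf L\rangle=0 .$$
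By (4), the tensors $\mathcal X_j\times_n\mathbf L$ span a subspace of codimension at most $R^3$ in $\mathbb T_j$.

### A.3. Measuring the motion of the points of $J_0$

Let $\mathbf P$ and $\mathbf Q$ project on the orthogonal complements of the sums of the 1-mode and of the 2-mode column spaces of the points of $J_0$. For $j\in J_0$ write $\mathbf N_j=\mathbf E_j\mathbf F_j^{\mathrm T}$, with factors of full column rank. They have at most $R$ columns. Define, for any tensor $\mathcal D$,
$$\alpha_j\mathcal D=\mathbf P\,(\mathcal D\times_3G_{1j}^{\mathrm T})\,\mathbf F_j(\mathbf F_j^{\mathrm T}\mathbf F_j)^{-1},\qquad
\beta_j\mathcal D=\mathbf Q\,(\mathcal D\times_3G_{1j}^{\mathrm T})^{\mathrm T}\,\mathbf E_j(\mathbf E_j^{\mathrm T}\mathbf E_j)^{-1}.$$
By (10), both maps vanish on $\mathbb T_{j'}$ for $j'\in J_0\setminus\{j\}$. On a tangent vector (4) at $\mathcal X_j$ they take the values $\mathbf P\mathbf L_1\mathbf E_j$ and $\mathbf Q\mathbf L_2\mathbf F_j$.

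We say that $\mathcal B$ *has coordinates* $(\mu_j,\nu_j)_{j\in J_0}$ if these are matrices with $\mu_j=\mathbf P\mu_j$, $\nu_j=\mathbf Q\nu_j$ and
$$\langle\mathcal B,\mathcal D\rangle=\langle\mu_j,\alpha_j\mathcal D\rangle+\langle\nu_j,\beta_j\mathcal D\rangle\qquad(\mathcal D\in\mathbb T_j,\ j\in J_0).$$
When coordinates exist, they are unique and depend linearly on $\mathcal B$.

Suppose that $\mathcal B\in\mathbb T$ has coordinates and that $\langle\mathcal B,D_j\mathcal B\rangle=0$. By (11) and semidefiniteness, $\Pi_j\mathcal B=0$, so $\mu_j$ and $\nu_j$ vanish. This proves the following property.

**(c)** *On a subspace of $\mathbb T$ of which all elements have coordinates, the image of $(\alpha_jD_j,\beta_jD_j)$ has at least the dimension of the image of $(\mu_j,\nu_j)$. The same holds for all $j\in J_0$ jointly. If $\nu_j$ vanishes on the subspace, it holds for $\alpha_jD_j$ and $\mu_j$ alone.*

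For $0\le i\le\ell$ let
$$\mathbb T^{(i)}=\{\mathcal B\in\mathbb T:\ \Pi_j\mathcal B=0\text{ for }j\in J_1\cup\dots\cup J_i\}.$$
At stage $i$, an index $j\in J_0$ is of *type 1* if $\dim\alpha_jD_j\mathbb T^{(i)}\ge I_1/(8R)$. It is of *type 2* if it is not of type 1 and $\dim\beta_jD_j\mathbb T^{(i)}\ge I_2/8$. In either case it is *active*.

We will use an elementary fact. If a subspace has codimension $c$ in a direct sum, then the codimensions of its projections on the summands add up to at most $c$.

At stage 0 all but $O(1)$ indices are active. Indeed, the tensor $\sum_{j\in J_0}\alpha_j^*\mu_j$, where $*$ denotes the adjoint, has coordinates $(\mu_j,0)$. Each $\mu_j$ ranges over a space of dimension at least $I_1/2$, and membership of $\mathbb T$ imposes at most $2I$ conditions. Thus all but $O(1)$ of the $\mu_j$ still range over at least $I_1/4$ dimensions, and (c) applies.

### A.4. Each stage loses $O(1)$ active indices

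Consider the passage from stage $i-1$ to stage $i$. Define $\mathbf P'$ and $\mathbf Q'$ like $\mathbf P$ and $\mathbf Q$, with $J_0\cup J_i$ in place of $J_0$. Their kernels have dimension $O(s)$. We use tensors
$$\mathcal R=\sum_{j\in J_0}\mathbf Z_j\circ G_{ij},\qquad \mathbf Z_j=\mathbf P'\mathbf Z_j\mathbf Q'.\tag{12}$$

Admissibility imposes $O(I_1I_2)$ linear conditions on the matrices $\mathbf Z_j$. Indeed, apart from at most $pR^3$ conditions coming from the boxes of the points, each $\mathbf R_{(n)}$ has to annihilate $O(I)$ given vectors. The columns of $\mathbf R_{(n)}$ lie in a fixed space of dimension at most $I_1$, $I_2$ or $s_0$, so each vector costs at most $I_2$ conditions.

Let $\mathcal R$ be admissible. The tangent vector (4) is the velocity of the curve
$$(\mathcal X+\tau\mathcal C)\times_1(\mathbf I+\tau\mathbf L_1)\times_2(\mathbf I+\tau\mathbf L_2)\times_3(\mathbf I+\tau\mathbf L_3).$$
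For $\mathcal X=\mathcal X_j$ with $j\in J_0\cup J_i$, the scalar product of $\mathcal R$ with the second derivative of this curve reduces to $2\langle\mathcal R,\mathcal X_j\times_1\mathbf L_1\times_2\mathbf L_2\rangle$. By (10), this gives $W_j(\mathcal R)=0$ for $j\in J_i$. For $j\in J_0$ it gives
$$\langle W_j(\mathcal R)\mathcal D,\mathcal D'\rangle=\langle\mathbf Z_j\,\beta_j\mathcal D,\ \alpha_j\mathcal D'\rangle+\langle\mathbf Z_j^{\mathrm T}\alpha_j\mathcal D,\ \beta_j\mathcal D'\rangle .$$
Hence the tensor $\mathcal B'$ in (a) has coordinates
$$\mu_j=\mathbf Z_j\,\beta_jD_j\mathcal B,\qquad \nu_j=\mathbf Z_j^{\mathrm T}\alpha_jD_j\mathcal B.\tag{13}$$

Let $\Gamma$ be the span of any collection of such tensors $\mathcal B'$, obtained from admissible tensors (12) and from $\mathcal B\in\mathbb T^{(i-1)}$. Then
$$\dim\Gamma-\dim(\Gamma\cap\mathbb T^{(i)})\le2I+pR^3=O(I).\tag{14}$$
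Indeed, membership of $\mathbb T$ costs at most $2I$ conditions, and the points of $J_i$ cost none. For a point of $J_1\cup\dots\cup J_{i-1}$ we have $D_j\mathcal B\in\ker H_j$ by (11), so by (b) it costs at most $R^3$.

*Indices of type 2.* Put $\mathbf Z_j=\mathbf 0$ for all other indices. For $j$ of type 2, let $\mathbb X_j$ consist of the vectors in the range of $\mathbf P'$ that are orthogonal to all columns of all matrices in $\alpha_jD_j\mathbb T^{(i-1)}$. These columns span fewer than $I_1/8$ dimensions, so $\dim\mathbb X_j\ge I_1/2$. We require the columns of $\mathbf Z_j$ to lie in $\mathbb X_j$. Then $\nu_j=0$ in (13).

As $\mathcal B$ runs through $\mathbb T^{(i-1)}$, some fixed column $Y_j(\mathcal B)$ of $\beta_jD_j\mathcal B$ ranges over at least $I_2/(8R)$ dimensions. Hence $\mathbf Q'Y_j(\mathcal B)$ ranges over at least $f=\lceil I_2/(16R)\rceil$ dimensions. Choose generic $\mathcal B_1,\dots,\mathcal B_f\in\mathbb T^{(i-1)}$. For each $j$ of type 2, the $f$ vectors $\mathbf Q'Y_j(\mathcal B_l)$ are then independent. Therefore the map
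$$(\mathbf Z_j)_j\ \mapsto\ \big(\mathbf Z_jY_j(\mathcal B_l)\big)_{j,l}$$
is onto $(\bigoplus_j\mathbb X_j)^f$.

The admissible tuples are mapped onto a subspace of codimension $O(I_1I_2)$. This subspace lies in $\mathbb O^f$, where $\mathbb O\subset\bigoplus_j\mathbb X_j$ is the span of the vectors $(\mathbf Z_jY_j(\mathcal B_l))_j$ over all admissible tuples and all $l$. It follows that $\mathbb O$ has codimension $O(I_1I_2)/f=O(I_1)$.

Let $\Gamma$ be spanned by the corresponding tensors $\mathcal B'$. By (13) and (14), on $\Gamma\cap\mathbb T^{(i)}$ the selected columns of the $\mu_j$ range jointly over a subspace of codimension $O(I_1)$ in $\bigoplus_j\mathbb X_j$. For all but $O(1)$ indices of type 2, $\mu_j$ thus ranges over at least $I_1/4$ dimensions. By (c), these indices are of type 1 at stage $i$.

*Indices of type 1.* Again put $\mathbf Z_j=\mathbf 0$ for all other indices, and impose only (12) and admissibility on the remaining ones. Now let $Y_j(\mathcal B)$ be a column of $\alpha_jD_j\mathcal B$ that ranges over at least $I_1/(8R^2)$ dimensions. Take $f=\lceil I_1/(16R^2)\rceil$ and let $\mathbb X_j$ be the range of $\mathbf Q'$.

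Apply the preceding argument to the vectors $\mathbf Z_j^{\mathrm T}Y_j(\mathcal B_l)$. On $\Gamma\cap\mathbb T^{(i)}$ the selected columns of the $\nu_j$ then range jointly over a subspace of codimension $O(I_2)$ in $\bigoplus_j\mathbb X_j$. For all but $O(1)$ indices of type 1, $\nu_j$ ranges over at least $I_2/4$ dimensions. By (c), $\alpha_jD_j\mathbb T^{(i)}$ or $\beta_jD_j\mathbb T^{(i)}$ has dimension at least $I_2/8$. Since $I_1\le I_2$, these indices are active at stage $i$.

### A.5. The contradiction

At stage $\ell-1$ there are at least $s-O(\ell)\ge s/2$ active indices. At least $s/4$ of them have the same type. Apply the last step to this type. The joint codimension bound of Section A.4 and property (c) show that the map
$$\mathcal B\ \mapsto\ (\alpha_jD_j\mathcal B,\ \beta_jD_j\mathcal B)_{j\in J_0}\tag{15}$$
has rank at least $(s/8-O(1))\,I$ on $\mathbb T^{(\ell)}$.

On the other hand, for $\mathcal B\in\mathbb T^{(\ell)}$ and $j\notin J_0$ we have $D_j\mathcal B\in\mathbb K$ by (11). Differentiating (9) therefore gives
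$$\sum_{j\in J_0}c_jD_j\mathcal B\ \in\ \mathbb K+\operatorname{span}(\mathcal X_1,\dots,\mathcal X_p),$$
a space of dimension at most $4I$. Applying $\alpha_j$ and $\beta_j$ to this sum returns $c_j\alpha_jD_j\mathcal B$ and $c_j\beta_jD_j\mathcal B$. As $c_j\ne0$, the map (15) has rank at most $4I$ on $\mathbb T^{(\ell)}$. For large $I$ the two bounds are incompatible. This proves Lemma 6. ■

## REFERENCES

1. Kroonenberg PM, de Leeuw J. Principal component analysis of three-mode data by means of alternating least squares algorithms. *Psychometrika* 1980; **45**: 69–97.
2. De Lathauwer L, De Moor B, Vandewalle J. On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.* 2000; **21**: 1324–1342.
3. Bochnak J, Coste M, Roy M-F. *Real Algebraic Geometry*. Springer: Berlin, 1998.
4. De Lathauwer L. First-order perturbation analysis of the best rank-$(R_1,R_2,R_3)$ approximation in multilinear algebra. *J. Chemometrics* 2004; **18**: 2–11.
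5. Eldén L, Savas B. Perturbation theory and optimality conditions for the best multilinear rank approximation of a tensor. *SIAM J. Matrix Anal. Appl.* 2011; **32**: 1422–1450.
6. Stegeman A, Comon P. Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra Appl.* 2010; **433**: 1276–1300.
7. von Neumann J, Wigner E. Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Phys. Z.* 1929; **30**: 467–470.
8. Friedland S, Ottaviani G. The number of singular vector tuples and uniqueness of best rank-one approximation of tensors. *Found. Comput. Math.* 2014; **14**: 1209–1242.
9. Friedland S, Stawiska M. Some approximation problems in semi-algebraic geometry. *Banach Center Publ.* 2015; **107**: 133–147.
10. Slavov K. The moduli space of hypersurfaces whose singular locus has high dimension. *Math. Z.* 2015; **279**: 139–162.
11. Tseng D. Collections of hypersurfaces containing a curve. *Int. Math. Res. Not.* 2020.
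12. Anderson RD, Klee VL. Convex functions and upper semi-continuous collections. *Duke Math. J.* 1952; **19**: 349–357.
13. Koch O, Lubich C. Dynamical tensor approximation. *SIAM J. Matrix Anal. Appl.* 2010; **31**: 2360–2375.
14. Hou X-D, Leung KH, Xiang Q. A generalization of an addition theorem of Kneser. *J. Number Theory* 2002; **97**: 1–9.
15. Mirandola D, Zémor G. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 2015; **61**: 4928–4937.
16. Hillar CJ, Lim L-H. Most tensor problems are NP-hard. *J. ACM* 2013; **60**: article 45.
17. Chiantini L, Ciliberto C. Weakly defective varieties. *Trans. Amer. Math. Soc.* 2002; **354**: 151–178.
18. Poonen B. Bertini theorems over finite fields. *Ann. Math.* 2004; **160**: 1099–1127.
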